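# Optimal market making under partial information: existence, verification and the sign of the bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the market maker of Campi and Zabaljauregui, with CARA preferences, bounded spreads and inventory, and order intensities modulated by a hidden Markov chain. Her value function is known to be a viscosity solution, but it was not known whether the value is attained. We characterize the intensities for which it always is. For each side and each of $k\ge2$ regimes, fix a $C^2$ intensity shape $\varphi$ with negative derivative, vanishing at infinity. An optimal strategy exists for all amplitudes, constraints and remaining data if and only if, on each side, the shapes are proportional and satisfy $\varphi\varphi''\le2(\varphi')^2$. For proportional shapes with strict inequality, we prove a verification theorem for any horizon, generator and risk aversion: for almost every prior, the dynamic programming feedback defines exactly one strategy, which is the only optimal one. There can be exceptional priors, at which uniqueness and differentiability both fail. Finally, for symmetric proportional exponential intensities and wide spread constraints, the round-trip spread never exceeds its full information value. It is strictly smaller in the two-regime model studied numerically by Campi and Zabaljauregui, which reverses the sign of the bias reported there.

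## Introduction

A market maker (MM) earns a spread on each trade and bears the risk of the inventory she accumulates. In the framework of Avellaneda and Stoikov [AS08], she controls this trade-off through the intensity $\Lambda(\delta)$ at which a quote at distance $\delta$ from the reference price is filled. When $\Lambda$ is known and the inventory is bounded, the problem is well understood [GLFT13, BL14, Gué17]. Its Hamilton–Jacobi–Bellman (HJB) equation reduces to a system of ordinary differential equations (ODEs), and maximizing the Hamiltonians gives an optimal strategy. The customary condition $\Lambda\Lambda''<2(\Lambda')^2$ makes this strategy unique, but is not needed for its existence.

Campi and Zabaljauregui [CZ20] let the intensities depend on a regime that the MM cannot see. Her quotes then also determine what she learns. They reduce the problem to a first-order integro-differential equation and characterize the value function as its viscosity solution. Three questions remain.

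- **Existence.** The value is a supremum, and it is not known whether any strategy attains it.
- **Verification.** The spreads read off the HJB equation are presented in [CZ20] as candidates only. They involve a gradient that may not exist, and they feed back into the filter through an equation that may be ill posed.
- **The effect of regime uncertainty.** The conclusion of [CZ20] that it widens the spreads is numerical.

The general theory does not settle these questions. For piecewise-deterministic control problems it gives optimal *relaxed* controls [Dav93, BL18], and ordinary ones under additional sufficient conditions [FSS04]. Related problems with point process observations have been treated by viscosity methods [CEFS20, BC24]. The first of these papers also gives an example without a classical solution, in a different model.

This paper answers the three questions for bounded spreads and inventory.

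First, we find the intensity shapes for which an optimal strategy always exists (Theorem 3.1.1). Among smooth, strictly decreasing shapes vanishing at infinity, they are exactly those that are proportional across regimes and satisfy $\Lambda\Lambda''\le2(\Lambda')^2$. For every other family we construct a market with no optimal strategy, in which the value is approached by increasingly oscillating quotes. Two exponential shapes with different slopes, however close, are enough.

Secondly, for proportional intensities with strict inequality, we prove a verification theorem without any smallness assumption (Theorem 4.1.1). For almost every prior, the value function is differentiable along the optimal filter, the candidate feedback of [CZ20] has a unique solution, and this solution is the unique optimal strategy. "Almost every" cannot be replaced by "every", even for two regimes whose ask intensities have a ratio arbitrarily close to one (Theorem 4.2.1).

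Thirdly, we show that the optimal spreads contain a nonnegative *learning discount*. For symmetric proportional exponential intensities this gives an exact comparison with full information (Theorem 5.2.1). In the numerical model of [CZ20], regime uncertainty strictly narrows the round-trip spread. The opposite finding there can be traced to an extra factor 2 in the equation solved numerically (Remark 5.2.2).

Several ingredients are classical. Convexity in the belief goes back at least to [SS73]. Our sufficiency proof is the usual weak compactness argument. The propagation of differentiability along optimal trajectories is modelled on deterministic results such as [CFS15], although here it must pass through jumps and survives only along a sequence of scales. The counterexamples use Kelley's test for singular arcs [Kel64], and the mixing of actions that they force is familiar from Poisson bandits [PS90]. That a convex continuation value pushes prices towards informative ones is a basic idea of the experimentation literature [MSU93, KR99].

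Section 1 describes the model and Section 2 derives a maximum principle. Sections 3, 4 and 5 treat the three questions in turn. Some proofs are deferred to Appendix A.

## 1 Setting and main assumptions

### 1.1 Description of the model

Fix a horizon $T>0$, a compact interval of spreads $K=[\delta_*,\delta^*]$ with $\delta_*<\delta^*$, and an inventory bound $N^*\ge1$. We label the ask and bid sides by $z=+$ and $z=-$, identified with $\pm1$. An order on side $z$ takes the inventory $N$ from $n$ to $n-z$. The side is *open* at $n$ if $|n-z|\le N^*$, and $\sum_z$ always runs over the open sides.

The regime $Y$ is a Markov chain on $\{1,\dots,k\}$ with continuous generator $Q(t)$ and prior $\pi$ in the open simplex $\Delta^\circ$. The reference price follows $dS=\mu\,dt+\sigma\,dW$. The MM quotes $S\pm\delta^\pm$, and orders on an open side arrive with intensity $\Lambda^z_{Y_{t-}}(\delta_t^z)$. The functions $\Lambda_i^z:K\to(0,\infty)$ are continuous and decreasing.

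An *admissible strategy* $\alpha=(\delta^-,\delta^+)$ is a $K^2$-valued process, predictable for the filtration of $(N,W)$. With $X$ the cash account, the MM maximizes

$$
\mathbb E^\alpha\Big[U\Big(X_T+S_TN_T-\ell(N_T)-\tfrac12\sigma^2\zeta\int_t^TN_s^2\,ds\Big)\Big].\tag{1.1.1}
$$

Here $U(x)=(1-e^{-\gamma x})/\gamma$ with $\gamma\ge0$, read as $U(x)=x$ if $\gamma=0$. We have $\zeta\ge0$, and the cost $\ell\ge0$ vanishes at $0$ and is monotone on each half-line.

We use the weak formulation of [CZ20, Sect. 1]. Under a reference probability $\mathbb Q$, the processes $Y,N,W$ are independent and each open side has unit intensity. The measure $\mathbb P^\alpha$ has density

$$
Z^\alpha=\exp\Big(\int_t^T\sum_z\big(1-\Lambda^z_{Y_s}(\delta_s^z)\big)ds\Big)\prod_{\text{orders }(s,z)}\Lambda^z_{Y_{s-}}(\delta_s^z).
$$

Strategies that agree on the open sides $ds\otimes d\mathbb Q$-a.e. are identified.

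*Notation.* We write $\Lambda^z(\delta)$ for the diagonal matrix with entries $\Lambda_i^z(\delta)$, $|\cdot|$ for the $\ell^1$ norm, and $\mathbf 1$ for the vector of ones. The filter of $Y$ is $\Pi$. Constants $C$ may change from line to line.

By [CZ20, Sect. 3], the value of (1.1.1) is $U(X_t+S_tn+\Theta(t,n,\pi))$ for a function $\Theta$. The candidate spread on side $z$ is a maximizer over $\delta\in K$ of

$$
|\Lambda^z(\delta)\pi|\,\Big\{U\big(\delta+\Theta(t,n-z,\pi')-\Theta(t,n,\pi)\big)-\nabla_\pi\Theta(t,n,\pi)\cdot(\pi'-\pi)\Big\},\qquad \pi'=\frac{\Lambda^z(\delta)\pi}{|\Lambda^z(\delta)\pi|}.\tag{1.1.2}
$$

The following assumptions are imposed only where stated.

**Assumptions 1.1.1 (Proportional intensities).**

**(P)** On each side, $\Lambda_i^z=m_i^z\varphi^z$ with $m_i^z>0$, where $\varphi=\varphi^z\in C^2(K)$ satisfies $\varphi'<0$ and $\varphi\varphi''\le2(\varphi')^2$.

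**(P+)** Assumption (P) holds, and either the last inequality is strict on $K$ for both sides or $\gamma>0$.

Under (P), put $M^z=\operatorname{diag}(m_i^z)$ and define the revenue $R^z(u)=u\,U(\delta)$, where $u=\varphi^z(\delta)$. Then

$$
R''(u)=e^{-\gamma\delta}\Big(\frac{2(\varphi')^2-\varphi\varphi''}{(\varphi')^3}-\frac{\gamma\varphi}{(\varphi')^2}\Big).\tag{1.1.3}
$$

Thus $R^z$ is concave under (P) and strongly concave under (P+).

### 1.2 Strategies driven by the order flow

A *history* is a finite list of order times and sides. An *order-flow strategy* $\alpha$ is a Borel map from (time, history) to $K^2$. Its *plan* $a_s=\alpha(s,\emptyset)$ gives the quotes used until the first order. Its *continuation* $\alpha^{s,z}$ is the strategy followed after a first order $(s,z)$.

Put $f(n)=\mu n-\frac12\sigma^2(\gamma+\zeta)n^2$. Start $\alpha$ at time $t$ with inventory $n$ and empty history, and define $J^\alpha(t,n)\in\mathbb R^k$ by

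$$
J_i^\alpha(t,n)=\mathbb E^\alpha[U(P_t)\mid Y_t=i],\qquad P_t=\int_t^Tf(N_s)\,ds+\sum_{\text{orders }(s,z)}\delta_s^z-\ell(N_T).
$$

The number of orders is dominated by a Poisson variable. Hence $J^\alpha$ is bounded uniformly in $\alpha$, and Jensen's inequality bounds $1-\gamma J_i^\alpha$ uniformly away from zero.

The next lemma removes the Brownian motion from individual strategies. It follows the argument used for the value in [CZ20, Sect. 3].

**Lemma 1.2.1.** *Every admissible strategy is a measurable family $(\alpha_w)$ of order-flow strategies, indexed by a Brownian path $w$. For $X_t+S_tn=0$, its payoff (1.1.1) is the integral of $\langle\pi,J^{\alpha_w}(t,n)\rangle$ against Wiener measure. In particular, it is optimal if and only if almost every $\alpha_w$ is optimal.*

*Proof.* See Appendix A. ∎

It therefore suffices to study existence and uniqueness among order-flow strategies.

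## 2 Value function and maximum principle

### 2.1 The unnormalized filter

For $\rho\in\mathbb R_+^k$ define

$$
v(t,n,\rho)=\sup_\alpha\langle\rho,J^\alpha(t,n)\rangle .
$$

By Lemma 1.2.1, $v=U\circ\Theta$ on the simplex. The function $v(t,n,\cdot)$ is convex and positively homogeneous. Its subdifferential $\partial v(t,n,\rho)$ consists of the vectors $p$ with $\langle\cdot,p\rangle\le v(t,n,\cdot)$ and equality at $\rho$.

Fix $n$ and a strategy $\alpha$ with plan $a$. Write $p_s=J^\alpha(s,n)$ and $p_s^z=J^{\alpha^{s,z}}(s,n-z)$. Conditioning on the first order and using $U(\delta+x)=U(\delta)+e^{-\gamma\delta}U(x)$ gives

$$
-\dot p_s=Qp_s+f(n)(\mathbf 1-\gamma p_s)+\sum_z\Lambda^z(a_s^z)\big[U(a_s^z)\mathbf 1+e^{-\gamma a_s^z}p_s^z-p_s\big],\qquad p_T=U(-\ell(n))\mathbf 1.\tag{2.1.1}
$$

So $J^\alpha$ is Lipschitz in time, uniformly in $\alpha$, and $v$ is locally Lipschitz in $(t,\rho)$.

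Let $\rho_s=\Phi^a_{t,s}\rho$ solve

$$
\dot\rho_s=\Big(Q^{\top}-\gamma f(n)-\sum_z\Lambda^z(a_s^z)\Big)\rho_s,\qquad\rho_t=\rho,\tag{2.1.2}
$$

and put $\rho_s^z=\Lambda^z(a_s^z)\rho_s$. After normalization, $\rho_s$ is the filter before the first order, and $\rho_s^z$ is the filter just after a first order $(s,z)$. The matrices $\Phi^a_{t,s}$ preserve $\mathbb R^k_+$ and its interior. They and their inverses are uniformly bounded.

Differentiating $\langle\rho_s,p_s\rangle$ yields

$$
\langle\rho,p_t\rangle=\langle\rho_s,p_s\rangle+\int_t^s\Big\{f(n)|\rho_r|+\sum_z\big[U(a_r^z)|\rho_r^z|+e^{-\gamma a_r^z}\langle\rho_r^z,p_r^z\rangle\big]\Big\}dr.\tag{2.1.3}
$$

Let $I_{t,s}(n,\rho,a)$ denote the right-hand side with $\langle\rho_s,p_s\rangle$ replaced by $v(s,n,\rho_s)$ and $\langle\rho_r^z,p_r^z\rangle$ replaced by $v(r,n-z,\rho_r^z)$.

**Lemma 2.1.1 (Dynamic programming).** *For $t\le s\le T$, we have $v(t,n,\rho)=\sup_aI_{t,s}(n,\rho,a)$.*

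*Proof.* See Appendix A. ∎

### 2.2 Necessary conditions

Define the Hamiltonians

$$
h^z(s,n,\rho,p;\delta)=U(\delta)|\Lambda^z(\delta)\rho|+e^{-\gamma\delta}v\big(s,n-z,\Lambda^z(\delta)\rho\big)-\langle\Lambda^z(\delta)\rho,p\rangle .
$$

If $v(s,n,\cdot)$ is differentiable at $\pi\in\Delta^\circ$ with gradient $p$, then $\langle\pi',p\rangle=U(\Theta)+e^{-\gamma\Theta}\nabla_\pi\Theta\cdot(\pi'-\pi)$. In that case $h^z$ is $e^{-\gamma\Theta}$ times the expression (1.1.2).

**Proposition 2.2.1.** *Let $\alpha$ be optimal at $(t,n,\rho)$, with $\rho\in(0,\infty)^k$. Then $p_s\in\partial v(s,n,\rho_s)$ for every $s\in[t,T]$. For almost every $s$ and each open side $z$:*

1. *$\alpha^{s,z}$ is optimal at $(s,n-z,\rho_s^z)$;*
2. *$a_s^z$ maximizes $h^z(s,n,\rho_s,p_s;\cdot)$ over $K$;*
3. *$a_s^z$ maximizes $\delta\mapsto\langle\Lambda^z(\delta)\rho_s,\,U(\delta)\mathbf 1+e^{-\gamma\delta}p_s^z-p_s\rangle$ over $K$.*

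*Proof.* We have $v(t,n,\rho)=\langle\rho,p_t\rangle\le I_{t,s}(n,\rho,a)\le v(t,n,\rho)$. The first inequality holds term by term, so each term is an equality. This proves the assertion on $p_s$, and (1).

Take $s<T$ at which (1) and (2.1.1) hold. Apply Lemma 2.1.1 from $(s,n,\rho_s)$ on $[s,s+\varepsilon]$ with a constant plan $(\delta^-,\delta^+)$. Bound $v(s+\varepsilon,n,\cdot)$ below by $\langle\cdot,p_{s+\varepsilon}\rangle$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. Substituting (2.1.1) gives

$$
\sum_zh^z(s,n,\rho_s,p_s;\delta^z)\le\sum_zh^z(s,n,\rho_s,p_s;a_s^z),
$$

which is (2). The function in (3) lies below $h^z$ and touches it at $a_s^z$, by (1). ∎

## 3 Existence of optimal strategies

### 3.1 The characterization

Let $I=(\delta_0,\infty)$ with $\delta_0\ge-\infty$. A *shape* is a positive function $\varphi\in C^2(I)$ with $\varphi'<0$ and $\varphi(+\infty)=0$. A *market with shapes $(\varphi_i^z)$* is any instance of the model with $K\subset I$ and $\Lambda_i^z=m_i^z\varphi_i^z$ for some amplitudes $m_i^z>0$.

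**Theorem 3.1.1.** *Let $k\ge2$ and let shapes $(\varphi_i^z)$ be given. The following are equivalent.*

1. *Every market with these shapes has an optimal admissible strategy, from every inventory and every prior.*
2. *On each side, the shapes are proportional to one another and satisfy $\varphi\varphi''\le2(\varphi')^2$ on $I$.*

For exponential shapes $e^{-b_i^z\delta}$, condition (2) says that the slopes $b_i^z$ do not depend on $i$. Under full information, by contrast, an optimal strategy exists for all these shapes [CZ20, Sect. 4].

### 3.2 Sufficiency

**Proposition 3.2.1.** *Under* (P)*, an optimal order-flow strategy exists at every $(t,n,\rho)$.*

*Proof.* Parametrize plans by $u^z=\varphi^z(a^z)$. They form a compact metrizable space for the weak* topology of $L^\infty(0,T)$. The contribution of side $z$ to the integrand of $I_{t,T}$ is

$$
R^z(u_r^z)\,A^z(r,\rho_r)+u_r^z\,v(r,n-z,M^z\rho_r),\qquad A^z(r,\rho)=|M^z\rho|-\gamma v(r,n-z,M^z\rho)\ge|\rho|/C.\tag{3.2.1}
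$$

Equation (2.1.2) is affine in $u$. By Arzelà–Ascoli and uniqueness, its solutions converge uniformly when $(t,\rho,u)$ converges. Since $R^z$ is concave and $A^z\ge0$, the functional $I_{t,T}$ is jointly upper semicontinuous in $(t,\rho,u)$. An upper semicontinuous function on the product of a metric space and a compact metric space has a Borel maximizer in the second variable [BS78, Prop. 7.33]. So we can select a maximizing plan as a Borel function of $(t,n,\rho)$. Taking upper limits of left averages gives a representative that is also jointly Borel in time.

Follow the selected plan, and after each order restart from the new time, inventory and unnormalized filter. Let $\mathcal G(t,n,\rho)\ge0$ be the difference between $v$ and the payoff of this strategy. By (2.1.3) and Lemma 2.1.1,

$$
\mathcal G(t,n,\rho)=\int_t^T\sum_ze^{-\gamma a_r^z}\,\mathcal G(r,n-z,\rho_r^z)\,dr .
$$

Starting from $\mathcal G\le C|\rho|$, iteration gives $\mathcal G\le C^{j+1}(T-t)^j|\rho|/j!$ for all $j$. Hence $\mathcal G=0$. ∎

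### 3.3 Necessity

In this subsection $\Lambda_i=\Lambda_i^+$, and we write

$$
\nu_i=\Lambda_i(\delta_*),\qquad\lambda_i=\Lambda_i(\delta^*),\qquad g_i=\nu_i-\lambda_i,\qquad G=\operatorname{diag}(g_i).
$$

**Proposition 3.3.1.** *Let $k\ge2$. Let the ask intensities $\Lambda_i$ and the bid shapes $\varphi_i^-$ be positive and $C^2$ on $K$, with negative derivatives. Suppose that $g_1>g_2$ and that one of the following holds:*

- **(a)** *$\Lambda_1\circ\Lambda_2^{-1}$ has positive second derivative on $\Lambda_2(K)$;*
- **(b)** *all the $\Lambda_i$ are proportional to a function $\varphi$ with $\varphi\varphi''>2(\varphi')^2$ on $K$.*

*Then for every sufficiently small $T$ there are a market with these ask intensities and bid shapes, and a prior, such that no admissible strategy is optimal from time $0$ and inventory $1$. Along any maximizing sequence of order-flow strategies, the total variation of the ask plan tends to infinity.*

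The main difficulty is that the value after an order is an unknown convex function. We make bid orders rare and very informative, so that the optimal behaviour after the first order can be identified exactly.

*Proof.* **Step 1: the market.** The function

$$
\Gamma(\kappa)=\frac{\lambda_1(\kappa-2\nu_1)}{\kappa+\lambda_1}+\frac{\kappa\lambda_2}{\lambda_2-\kappa}
$$

equals $-2\nu_1$ at $0$ and tends to $+\infty$ as $\kappa\uparrow\lambda_2$. We can therefore fix $\kappa\in(0,\lambda_2)$ with

$$
\Gamma(\kappa)=-\tfrac12(\nu_1+\lambda_1-\nu_2-\lambda_2).\tag{3.3.1}
$$

We will choose small positive numbers $T,\varepsilon,\eta$, in this order. Terms $O(\eta)$ may depend on $T$ and $\varepsilon$, but are uniform in time and in the strategy.

Take $\gamma=\zeta=0$, $N^*=2$, $\mu=-\kappa/\eta$ and $Q=\eta Q_0$, where $Q_0$ is any constant generator. The bid intensities are $\Lambda_1^-=\eta\varphi_1^-$ and $\Lambda_i^-=\eta^2\varphi_i^-$ for $i\ge2$. With $\beta=\varphi_1^-(\delta^*)$, the terminal cost is given by

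$$
\eta\,\big(\ell(-2),\ell(-1),\ell(0),\ell(1),\ell(2)\big)=\big(2,\ 1,\ 0,\ \varepsilon,\ 2\lambda_1/(\eta\beta)\big).
$$

It is convex for small $\eta$. From now on all payoffs are multiplied by $\eta$. The running payoff is then $-\kappa n$, and a trade earns $\eta\delta$.

The *unwinding rule* quotes $\delta_*$ on a side that reduces $|N|$, and $\delta^*$ on a side that increases it. Let $w(t,n)\in\mathbb R^k$ be its payoff. The vectors $w(\cdot,n)$ for $n\le1$, together with $\tilde w=-\eta\beta\,w(\cdot,2)$, solve a linear system of ODEs whose coefficients are polynomial in $\eta$. Hence they and their first two derivatives are within $O(\eta)$ of their values at $\eta=0$.

Write $\tau=T-t$. At $\eta=0$ we have $\tilde w_i=2\lambda_1e^{-\nu_i\tau}$ and, omitting time,

$$
\partial_\tau w_i(0)=\lambda_i\big(w_i(-1)-w_i(0)\big),\quad\partial_\tau w_i(-1)=\kappa+\lambda_i\big(w_i(-2)-w_i(-1)\big),\quad\partial_\tau w_i(-2)=2\kappa.
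$$

Using these limits, define

$$
F_i^0(\tau)=\kappa+\partial_\tau w_i(0)+2\lambda_1e^{-\nu_1\tau}\,\mathbb 1_{\{i=1\}} .
$$

These functions do not depend on $\varepsilon$. At $\tau=0$,

$$
F_1^0=\kappa+\lambda_1>0,\qquad F_2^0=\kappa-\lambda_2<0,\qquad\frac{\partial_\tau F_1^0}{F_1^0}-\frac{\partial_\tau F_2^0}{F_2^0}=\Gamma(\kappa).\tag{3.3.2}
$$

For small $T$ and $\eta$ we have, on $[0,T]$,

$$
F_1^0>0>F_2^0,\qquad w_i(0)-w_i(-1)\ge\tfrac12,\qquad w_i(-1)-w_i(-2)\ge\tfrac12\quad\text{for all }i.\tag{3.3.3}
$$

Choose the prior with $\pi^i=\eta$ for $i\ge3$ and

$$
\pi^1g_1F_1^0(T)+\pi^2g_2F_2^0(T)=0.\tag{3.3.4}
$$

**Step 2: only the first ask plan matters.** For a Borel map $a:[0,T]\to K$, let $\alpha_a$ quote $a$ on the ask and $\delta^*$ on the bid until the first order, and follow the unwinding rule afterwards. Put

$$
p_t=J^{\alpha_a}(t,1),\qquad c_t=w(t,0)-p_t,\qquad\tilde Q=Q-\Lambda^-(\delta^*)=O(\eta).
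$$

Equation (2.1.1) becomes

$$
\dot c=-F-\tilde Qc+\Lambda(a)(\eta a\mathbf 1+c),\qquad c_T=\varepsilon\mathbf 1,\tag{3.3.5}
$$

where $F=\kappa\mathbf 1-\dot w(0)-\tilde Qw(0)-\Lambda^-(\delta^*)(\eta\delta^*\mathbf 1+w(2))$. This $F$ does not depend on $a$, and $F(t)=F^0(T-t)+O(\eta)$ in $C^1$. Thus $c$ and $p$ are bounded uniformly in $\eta$. Since $F^0_1>0$, for small $\eta$ we have

$$
c_t^1\ge\varepsilon':=\tfrac12\varepsilon e^{-\nu_1T}.\tag{3.3.6}
$$

Taking $a\equiv\delta_*$ shows that also $w_1(t,0)-w_1(t,1)\ge\varepsilon'$.

We claim that *no order-flow strategy $\alpha$ with ask plan $a$ does better than $\alpha_a$*.

First consider the odds $\vartheta=(1-\Pi^1)/\Pi^1$ under $\alpha$. Between orders, $\dot\vartheta\le C(\vartheta+\eta)$. An ask order multiplies $\vartheta$ by at most $C$, and a bid order by at most $C\eta$. At most four ask orders can occur in a row. So over any period without bid orders, $\vartheta$ grows from a value $x$ to at most $C(x+\eta)$. For small $\eta$, induction on the bid orders shows that $\vartheta\le C$ at all times, and that $\vartheta\le C\eta$ from the first bid order onwards.

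Let $\Xi_t=p_t$ before the first order and $\Xi_t=w(t,N_t)$ afterwards. Apply Dynkin's formula to the $Y_t$-th component of $\Xi_t$ and condition on the order flow. This gives

$$
\langle\pi,J^\alpha(0,1)-p_0\rangle=\mathbb E^\alpha\int_0^T\sum_z\big[H_t^z(\alpha_t^z)-H_t^z((\alpha_a)_t^z)\big]dt,
$$

where

$$
H_t^z(\delta)=\sum_i\Pi_t^i\Lambda_i^z(\delta)(\eta\delta+d_i),\qquad d=w(t,N_t-z)-\Xi_t.
$$

If $d_i$ is bounded away from zero and $\eta$ is small, the derivative of the $i$-th term has the sign of $-d_i$. We check each transition.

- For $1\leftrightarrow2$, $0\leftrightarrow-1$ and $-1\leftrightarrow-2$, all $d_i$ are at least $\frac12$ when $|N|$ decreases and at most $-\frac12$ when it increases. This follows from (3.3.3) and from $w_i(2)\to-\infty$ as $\eta\to0$.
- For $0\to1$, we have $d_1\le-\varepsilon'$ and $d$ is bounded. The other regimes have relative weight $O(\eta)$, because $\vartheta\le C$ and their bid intensities are $O(\eta^2)$. So $H_t^-$ is increasing.
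- For $1\to0$ after the first order, a bid order must have occurred, so $\vartheta=O(\eta)$. Since $d_1\ge\varepsilon'$, the function $H_t^+$ is decreasing.
- For $1\to0$ before the first order, the two strategies use the same quote.

In the first three cases the quote of $\alpha_a$ maximizes $H_t^z$. The integrand is therefore nonpositive, which proves the claim.

**Step 3: an optimal plan uses only the two extreme quotes.** Suppose that an optimal admissible strategy exists. By Lemma 1.2.1 and Step 2, some $\alpha_a$ is optimal. Let $\dot\rho=(\tilde Q^\top-\Lambda(a))\rho$ with $\rho_0=\pi$. By Proposition 2.2.1(3), for almost every $t$ the quote $a_t$ maximizes

$$
\delta\mapsto\langle\rho_t,\Lambda(\delta)(\eta\delta\mathbf 1+c_t)\rangle.\tag{3.3.7}
$$

In case (a), regard this as a function of $\Lambda_2(\delta)$. We have $\rho_t^i=O(\eta)$ for $i\ge3$, so its second derivative is $\rho_t^1c_t^1(\Lambda_1\circ\Lambda_2^{-1})''+O(\eta)$. This is positive by (3.3.6).

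In case (b), as a function of $u=\varphi(\delta)$, it is a linear function plus a positive multiple of $R(u)$. Here $R''>0$ by (1.1.3).

In both cases $a_t\in\{\delta_*,\delta^*\}$ almost everywhere.

**Step 4: the switching function.** Let $\xi_t$ be the value of (3.3.7) at $\delta_*$ minus its value at $\delta^*$:

$$
\xi=\langle\rho,Gc+\eta\mathbf r\rangle,\qquad\mathbf r_i=\delta_*\nu_i-\delta^*\lambda_i .
$$

Almost everywhere, $a=\delta_*$ on $\{\xi>0\}$ and $a=\delta^*$ on $\{\xi<0\}$.

For either value of $a$, the vector $aG\Lambda(a)\mathbf 1-\Lambda(a)\mathbf r$ has entries $(\delta^*-\delta_*)\nu_i\lambda_i$. Call it $\mathbf r'$. Then (3.3.5) gives

$$
\dot\xi=-\langle\rho,GF\rangle+\big\langle\rho,(\tilde QG-G\tilde Q)c+\eta\tilde Q\mathbf r+\eta\mathbf r'\big\rangle .
$$

The control has cancelled, so $\dot\xi$ is Lipschitz. By (3.3.4) and the terminal condition,

$$
\dot\xi_0=O(\eta),\qquad|\xi_T|\le\varepsilon\max_ig_i+O(\eta).\tag{3.3.8}
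$$

Differentiating again,

$$
\ddot\xi=\sum_{i=1,2}\rho^ig_i\big[\Lambda_i(a)F_i^0+\partial_\tau F_i^0\big]+O(\eta)=A\big[\Lambda_1(a)-\Lambda_2(a)+\Gamma(\kappa)\big]+O(T)+O(\eta).
$$

The second equality uses (3.3.2) and (3.3.4). Here $A>0$ is the limit of $\pi^1g_1F_1^0$ as $\eta,T\to0$, and the term $O(T)$ is uniform in $\varepsilon$ and $\eta$.

By (3.3.1), the last bracket equals $(g_1-g_2)/2$ for $a=\delta_*$ and $-(g_1-g_2)/2$ for $a=\delta^*$. Put $\omega=A(g_1-g_2)/4$. For small $T$ and then small $\eta$, almost everywhere,

$$
\ddot\xi\ge\omega\ \text{ where }a=\delta_*,\qquad\ddot\xi\le-\omega\ \text{ where }a=\delta^*.
$$

Thus $\xi$ vanishes on no interval, and $|\xi|''\ge\omega$ on every interval where $\xi\ne0$. A positive convex function cannot vanish at both ends of an interval, so $\xi$ has at most one zero.

By (3.3.8), we can choose $\varepsilon$ and then $\eta$ so that $|\dot\xi_0|\le\omega T/4$ and $|\xi_T|<\omega T^2/4$. There are two cases.

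- If $\xi$ has no zero in $(0,T]$, then $|\xi_T|\ge\omega T^2/2-|\dot\xi_0|T\ge\omega T^2/4$.
- If $\xi_{t_0}=0$ with $t_0\in(0,T]$, then convexity on $[0,t_0]$ gives $|\dot\xi_0|\ge\omega t_0$, so $t_0\le T/4$. Convexity on $[t_0,T]$ then gives $|\xi_T|\ge\omega(T-t_0)^2/2\ge\omega T^2/4$.

Both cases contradict the bound on $\xi_T$. Hence no optimal strategy exists.

Finally, suppose that a maximizing sequence has a subsequence of ask plans with bounded total variation. By Helly's theorem, a further subsequence converges pointwise to some $a$. The solutions of (3.3.5) then converge, so $\alpha_a$ is optimal by Step 2. This is impossible. ∎

*Proof of Theorem 3.1.1.* Proposition 3.2.1 gives (2)⇒(1).

Suppose that (2) fails. By reflecting the inventory, we may assume that it fails on the ask side. If the ask shapes are proportional, choose $K$ on which $\varphi\varphi''>2(\varphi')^2$. This is case (b).

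Otherwise, relabel so that $\varphi_1^+$ and $\varphi_2^+$ are not proportional. Both vanish at infinity, so $\varphi_1^+\circ(\varphi_2^+)^{-1}$ is not affine, and its second derivative is nonzero somewhere. Exchanging the two labels reverses the sign of that derivative. We can thus choose $K$ on which (a) holds, whatever the amplitudes.

In both cases take $m_1^+$ large enough that $g_1>g_2$, and apply Proposition 3.3.1. ∎

**Remark 3.3.2.** In these markets the MM wants to sell in regime 1 and to wait in regime 2. An unfilled tight quote makes waiting more attractive, and an unfilled wide quote makes selling more attractive. She would like to post both at once. The construction uses large inventory costs and rare bid orders. We do not claim that every individual market violating (2) lacks an optimum.

## 4 Verification and uniqueness

### 4.1 A verification theorem for almost every prior

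Under (P+), formula (3.2.1) gives

$$
h^z=A^z(s,\rho)R^z(u)+u\big[v(s,n-z,M^z\rho)-\langle M^z\rho,p\rangle\big],\qquad u=\varphi^z(\delta).
$$

By strong concavity, $h^z$ has a unique maximizer $\hat\delta^z(s,n,\rho,p)$. It is locally Lipschitz in $(\rho,p)\in(0,\infty)^k\times\mathbb R^k$, uniformly in $s$, and is unchanged when $\rho$ is rescaled.

Call an admissible strategy a *feedback strategy* if, $ds\otimes d\mathbb Q$-a.e. and on each open side,

$$
\delta_s^z=\hat\delta^z(s,N_{s-},\Pi_{s-},p)\quad\text{for some }p\in\partial v(s,N_{s-},\Pi_{s-}),
$$

where $\Pi$ is the filter that the strategy itself generates. Where $\Theta$ is differentiable in $\pi$, this is the candidate (1.1.2).

**Theorem 4.1.1 (Verification Theorem).** *Assume* (P+) *and fix $(t,n)$. For every prior, an optimal strategy exists and every optimal strategy is a feedback strategy. For Lebesgue-almost every prior $\pi\in\Delta^\circ$:*

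1. *there is exactly one feedback strategy, and it is the unique optimal strategy;*
2. *under this strategy, almost surely, $\Theta(s,N_s,\cdot)$ is differentiable at $\Pi_s$ for all $s\in[t,T]$.*

*Proof.* The first assertion follows from Proposition 3.2.1 and from Proposition 2.2.1, applied after each order.

For $\rho\in(0,\infty)^k$, with $(\mathbf e_i)$ the standard basis, put

$$
E_r=\sum_i\big[v(t,n,\rho+r\mathbf e_i)+v(t,n,\rho-r\mathbf e_i)-2v(t,n,\rho)\big].
$$

Call $(t,n,\rho)$ *regular* if $\liminf_{r\downarrow0}E_r/r^2<\infty$. For a subgradient $p$ at $\rho$, the remainder $D(x)=v(t,n,\rho+x)-\langle\rho+x,p\rangle$ is convex and nonnegative. Hence

$$
\max_{|x|\le r}D(x)\le E_r\le2k\max_{|x|\le r}D(x).\tag{4.1.1}
$$

In particular, the subgradient at a regular point is unique, so $v(t,n,\cdot)$ is differentiable there.

By Alexandrov's theorem, a finite convex function has a second-order expansion almost everywhere [EG92, Sect. 6.4]. Regularity is invariant under scaling of $\rho$, so $(t,n,\pi)$ is regular for almost every $\pi\in\Delta^\circ$.

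Let $\alpha$ be optimal at a regular point $(t,n,\rho)$, with plan $a$. Choose $r_j\downarrow0$ with $E_{r_j}\le Cr_j^2$.

**Step 1: regularity propagates.** Define

$$
D_s(x)=v(s,n,\rho_s+x)-\langle\rho_s+x,p_s\rangle,\qquad D_s^z(x)=v(s,n-z,\rho_s^z+x)-\langle\rho_s^z+x,p_s^z\rangle .
$$

Use the same plan $a$ from $\rho+x$. Subtracting (2.1.3) from the inequality $v(t,n,\rho+x)\ge I_{t,s}(n,\rho+x,a)$ gives

$$
D_t(x)\ge D_s(\Phi_{t,s}^ax)+\sum_z\int_t^se^{-\gamma a_r^z}D_r^z\big(\Lambda^z(a_r^z)\Phi^a_{t,r}x\big)\,dr.\tag{4.1.2}
$$

The matrices here have uniformly bounded inverses. So, for some $\theta>0$, the image under each of them of the ball of radius $r$ contains the ball of radius $\theta r$. The first term on the right gives

$$
D_s(x)\le Cr_j^2\qquad\text{for all }s\in[t,T]\text{ and }|x|\le\theta r_j.\tag{4.1.3}
$$

Thus every $(s,n,\rho_s)$ is regular.

Next, sum (4.1.2) over $x=\pm r_j\mathbf e_i$. A convex function attains its maximum over a polytope at a vertex, so

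$$
\int_t^T\max_{|x|\le\theta r_j}D_s^z(x)\,ds\le Cr_j^2 .
$$

By Fatou's lemma and (4.1.1), the point $(s,n-z,\rho_s^z)$ is regular for almost every $s$.

**Step 2: the feedback determines the plan.** Let $\tilde a$ be the plan of a feedback strategy from $(t,n,\rho)$. Let $\tilde\rho$ be its flow, and let $\tilde p\in\partial v(s,n,\tilde\rho_s)$ be any subgradient that it uses at time $s$.

Suppose $|\tilde\rho_s-\rho_s|\le\theta r_j/2$. For $|x|\le\theta r_j/2$, estimate (4.1.3) gives

$$
\langle\tilde p-p_s,x\rangle\le D_s(\tilde\rho_s-\rho_s+x)-D_s(\tilde\rho_s-\rho_s)\le Cr_j^2 .
$$

Hence $|\tilde p-p_s|\le Cr_j$. Since $\hat\delta^z$ is locally Lipschitz, at almost all such times

$$
|\tilde a_s-a_s|+\Big|\frac d{ds}(\tilde\rho_s-\rho_s)\Big|\le C_1r_j,
$$

with $C_1$ independent of $s$ and $j$.

If $\tilde\rho_{s_0}=\rho_{s_0}$, the bound $|\tilde\rho_s-\rho_s|\le\theta r_j/2$ therefore persists for a time $\theta/(2C_1)$. This time does not depend on $j$. Letting $j\to\infty$ gives $\tilde\rho=\rho$ and $\tilde a=a$ almost everywhere on that interval. Finitely many such intervals cover $[t,T]$.

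**Step 3: induction.** For almost every time of the first order, the two strategies reach the same state. This state is regular by Step 1. The continuation of $\alpha$ is optimal there by Proposition 2.2.1, and the other continuation is a feedback strategy by Fubini's theorem.

By induction on the number of orders, the two strategies agree after almost every history, and all the states visited are regular. The order times have absolutely continuous laws, so this proves (1) and (2) for order-flow strategies. For admissible strategies, apply the result to almost every $\alpha_w$ of Lemma 1.2.1. ∎

### 4.2 Exceptional priors

The null set in Theorem 4.1.1 can be nonempty for any admissible shape and any ratio of ask amplitudes other than one.

**Theorem 4.2.1.** *Let $k=2$. Fix $T$, $K$, a constant generator $Q_0$, and intensities satisfying* (P) *with $m_1^+<m_2^+$. Choose $\kappa\in(\lambda_1,\lambda_2)$, where $\lambda_i=\Lambda_i^+(\delta^*)$. Multiply the bid intensities by $\eta$, and take*

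$$
N^*=1,\quad\gamma=\mu=0,\quad Q=\eta Q_0,\quad\tfrac12\sigma^2\zeta=\kappa/\eta,\quad\ell(-1)=1/\eta,\quad\ell(0)=\ell(1)=0 .
$$

*For all sufficiently small $\eta>0$, there is a prior $\pi\in\Delta^\circ$ at which $\Theta(0,1,\cdot)$ is not differentiable and there are two distinct optimal strategies.*

*Proof.* See Appendix A. ∎

Thus the value function need not be a classical solution, as suspected in [CZ20], even for proportional exponential intensities.

## 5 Comparing full and partial information spreads

### 5.1 The learning discount

Assume (P+), and let $\bar\delta^z(d)$ maximize $\varphi^z(\delta)U(\delta+d)$ over $K$. This expression equals $e^{-\gamma d}[R^z(u)-uU(-d)]$, so $\bar\delta^z$ is well defined and nonincreasing.

By [CZ20, Sect. 4], a MM who observes the regime quotes $\bar\delta^z(d_i^z)$, where $d_i^z=\Theta^F(t,n-z,i)-\Theta^F(t,n,i)$. Here $\Theta^F$ is her certainty equivalent, the $C^1$ solution of

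$$
0=\partial_t\Theta^F(t,n,i)+f(n)+\sum_{j\ne i}q^{ij}\,U\big(\Theta^F(t,n,j)-\Theta^F(t,n,i)\big)+\sum_z\max_{\delta\in K}\Lambda_i^z(\delta)U(\delta+d_i^z),\tag{5.1.1}
$$

with $\Theta^F(T,n,i)=-\ell(n)$.

Under partial information, an order on side $z$ moves the belief to $\pi^z=M^z\pi/|M^z\pi|$. For $p\in\partial v(t,n,\pi)$, define the *learning discount*

$$
B^z(t,n,\pi)=\Theta(t,n,\pi^z)-U^{-1}\big(\langle\pi^z,p\rangle\big).
$$

It measures the gain from re-optimizing at the new belief instead of keeping the old strategy. We suppress $p$ from the notation. Everything below holds for every choice of subgradients.

**Proposition 5.1.1.** *Under* (P+) *we have $B^z\ge0$, and the feedback spreads are*

$$
\hat\delta^z(t,n,\pi)=\bar\delta^z\Big(\Theta(t,n-z,\pi^z)-\Theta(t,n,\pi^z)+B^z(t,n,\pi)\Big).\tag{5.1.2}
$$

*Proof.* The inequality $\langle\pi^z,p\rangle\le v(t,n,\pi^z)$ gives $B^z\ge0$. With $y=U^{-1}(\langle\pi^z,p\rangle)$,

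$$
h^z=|M^z\pi|\,e^{-\gamma y}\,\varphi^z(\delta)\,U\big(\delta+\Theta(t,n-z,\pi^z)-y\big),
$$

and (5.1.2) follows. ∎

The first two terms in (5.1.2) are the usual inventory adjustment, evaluated at the post-trade belief. The last term can only tighten the quote.

### 5.2 Round-trip spreads

The inventory adjustments cancel when we add the spread for selling from $n$ to the spread for buying back from $n-1$.

**Theorem 5.2.1.** *Let $\Lambda_i^\pm(\delta)=m_ie^{-b\delta}$ with $b>0$. Put $\delta_\gamma=\gamma^{-1}\log(1+\gamma/b)$, read as $1/b$ if $\gamma=0$. There is a constant $L$, depending on the data other than $K$ and the prior, such that the following holds whenever $K\supset[-L,L]$.*

1. *For all $t$, $\pi\in\Delta^\circ$ and $-N^*<n\le N^*$,*
$$
\hat\delta^+(t,n,\pi)+\hat\delta^-(t,n-1,\pi)=2\delta_\gamma-B^+(t,n,\pi)-B^-(t,n-1,\pi)\le2\delta_\gamma .
$$
*Under full information, the same sum equals $2\delta_\gamma$ in every regime.*

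2. *Suppose that $k=2$, $m_1\ne m_2$, and $n\mapsto\sum_ze^{b(\ell(n)-\ell(n-z))}$ is not constant on $\{-N^*,\dots,N^*\}$. Then $B^z>0$, and the inequality in* (1) *is strict, for all $t<T$, all $n$ and all $\pi\in\Delta^\circ$.*

*Proof.* We first check that the constraints do not bind. For $K\ni0$, the functions $\Theta$ and $\Theta^F$ are bounded uniformly in $K$. A lower bound comes from quoting $0$. An upper bound is the full information certainty equivalent with unconstrained spreads, which is finite by [CZ20, Sect. 4].

Let $\bar V$ be the resulting upper bound for $v$ on the closed simplex. Every subgradient satisfies $p_i\le\bar V$, so

$$
0\le\bar V-\langle\pi^z,p\rangle\le\frac{\max_im_i}{\min_im_i}\big(\bar V-v(t,n,\pi)\big).
$$

Hence $B^z$ is also bounded uniformly in $K$. For large $L$, all the arguments $d$ that occur satisfy $\bar\delta^z(d)=\delta_\gamma-d$, an interior point of $K$. Since $\pi^+=\pi^-$, adding two instances of (5.1.2) proves (1). The full information identity follows in the same way.

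For (2), suppose $B^z(t,n,\pi)=0$ with $t<T$. Then $\langle\cdot,p\rangle$ touches $v(t,n,\cdot)$ at both $\pi$ and $\pi^z\ne\pi$, so $v(t,n,\cdot)$ is linear between them. A strategy $\alpha$ that is optimal at the midpoint is therefore optimal at both ends.

Run $\alpha$ from these two priors. Its two unnormalized filters remain a basis of $\mathbb R^2$, since they are transformed by the same invertible matrices. After almost every history, and at almost every time, both satisfy Proposition 2.2.1(3) with the same interior quote. It follows that each of the two functions

$$
\delta\mapsto\Lambda_i^z(\delta)\big[U(\delta)+e^{-\gamma\delta}(p_s^z)_i-(p_s)_i\big],\qquad i=1,2,
$$

has zero derivative at that quote. Each is strictly concave in $u=e^{-b\delta}$, so each is maximized there.

Thus the payoffs of $\alpha$ and of almost all its continuations satisfy (2.1.1) with a componentwise maximum over $\delta$. By (5.1.1), the vectors $(U(\Theta^F(s,n',i)))_i$ satisfy the same equation and terminal condition. The right-hand side is Lipschitz, so iteration bounds the difference by $C^{j+1}(T-s)^j/j!$ for every $j$. The two therefore coincide, and the quotes of $\alpha$ are the full information quotes in both regimes.

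At each $s\in(t,T)$, every inventory level has positive probability. By continuity, $d_1^z=d_2^z$ on $[t,T]$ at every level $n'$. Consequently $\Theta^F(s,n',2)-\Theta^F(s,n',1)$ does not depend on $n'$. Subtracting the two equations (5.1.1) at $s=T$ shows that

$$
(m_2-m_1)\,e^{-b\delta_\gamma}U(\delta_\gamma)\sum_ze^{b(\ell(n')-\ell(n'-z))}
$$

does not depend on $n'$ either. This contradicts the hypothesis. ∎

**Remark 5.2.2.** The numerical model of [CZ20, Sect. 5] has $k=2$, $\gamma=\mu=0$, $N^*=3$, $\ell(n)=cn^2$, and spread constraints assumed not to bind. The hypothesis of (2) holds there. For $c>0$ compare $n=0$ with $n=1$, and for $c=0$ compare $n=0$ with $n=3$. By the symmetry of that market,

$$
\hat\delta^+(t,n,\pi)+\hat\delta^+(t,1-n,\pi)<\frac2b\qquad(t<T,\ \pi\in\Delta^\circ).
$$

Under full information the ask spreads are symmetric about $1/b$. Partial information breaks this symmetry downwards, whereas [CZ20] reports an upward shift.

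To locate the difference, write $\pi$ for the probability of regime 1, and put $m=m_2/m_1$ and $\hat m=\pi+m(1-\pi)$. Then $\pi^z-\pi=-(m-1)\pi(1-\pi)/\hat m$. Both (1.1.2) and (5.1.2) give

$$
\hat\delta^\pm=\frac1b-\frac{(m-1)\pi(1-\pi)}{\hat m}\,\Theta_\pi(t,n,\pi)-\big[\Theta(t,n\mp1,\pi/\hat m)-\Theta(t,n,\pi)\big].
$$

In the arXiv version of [CZ20, Sect. 5], the $\Theta_\pi$ terms carry an additional factor 2, as would result from counting the derivative once for each coordinate of the simplex. The surplus term is positive when $\Theta_\pi<0$, and so widens the computed spreads. The general results in Sections 1–4 of that paper do not depend on this specialization.

## A Additional proofs

**Proof of Lemma 1.2.1.** Take $X_t+S_tn=0$. By integration by parts, the argument of $U$ in (1.1.1) is

$$
P_t+\sigma\int_t^TN\,dW+\tfrac12\gamma\sigma^2\int_t^TN^2ds .
$$

Put $\tilde W=W+\gamma\sigma\int_t^\cdot N\,ds$ and $d\tilde{\mathbb Q}=\mathcal E(-\gamma\sigma\int_t^\cdot N\,dW)_T\,d\mathbb Q$. Then (1.1.1) equals $\mathbb E^{\tilde{\mathbb Q}}[Z^\alpha U(P_t)]$. For $\gamma>0$ this follows by factoring the exponential. For $\gamma=0$ it holds because the stochastic integral has zero mean.

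Apply the Cameron–Martin theorem conditionally on $(N,Y)$. Under $\tilde{\mathbb Q}$, the pair $(N,Y)$ keeps its law and $\tilde W$ is an independent Brownian motion. The pairs $(N,W)$ and $(N,\tilde W)$ generate the same filtration. So, up to a null set, $\alpha$ is a predictable functional of $(\tilde W,N)$. Freezing $\tilde W=w$ gives an order-flow strategy $\alpha_w$, and Fubini's theorem gives the formula. Other initial wealths change the payoff by an increasing affine map. ∎

**Proof of Lemma 2.1.1.** The inequality $\le$ follows from (2.1.3).

For the converse, the functions $J^\alpha$ form a subset of a separable space of continuous functions of $(t,n)$. Choose strategies $\alpha_j$ whose payoffs are dense in this subset.

Given $a$ and $\varepsilon>0$, follow $a$ until the first order or time $s$, whichever comes first. Then switch to the first $\alpha_j$ that is $\varepsilon$-optimal at the state reached. This strategy is Borel, and by (2.1.3) its payoff is at least $I_{t,s}(n,\rho,a)-C\varepsilon$. ∎

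**Proof of Theorem 4.2.1.** Multiply all payoffs by $\eta$, and keep the notation $\nu_i,\lambda_i,g_i$ of Section 3.3. Now $g_1<g_2$. By (2.1.1) and Grönwall's inequality, as $\eta\to0$ the payoffs converge uniformly in the strategy. The limit is a market with no bid orders, no regime changes and no spread income.

*The limit market.* At inventory $-1$ the payoff is $-1-\kappa\tau$, where $\tau=T-t$. At inventory $0$, the ask quote $\delta^*$ gives the payoff $w_i(\tau)$, where $w_i(0)=0$ and

$$
w_i'=\lambda_i(-1-\kappa\tau-w_i)=-\kappa+(\kappa-\lambda_i)e^{-\lambda_i\tau}<0 .
$$

So a further sale always lowers the payoff, and this quote is optimal in each regime.

For an ask plan $a$ at inventory $1$, write $\Lambda_i^+(a_t)=\lambda_i+g_i\dot y_t$ with $y_0=0$. By proportionality, the same $\dot y_t\in[0,1]$ serves for both regimes. Integration by parts shows that the payoff in regime $i$, with optimal continuation, is

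$$
\mathcal J_i(y)=w_i(T)-(\kappa-\lambda_i)e^{-\lambda_iT}\int_0^Te^{-g_iy_t}dt .
$$

The limit problem is therefore to minimize $\int_0^T\chi(y_t)\,dt$, where

$$
\chi(y)=\sum_i\pi^i(\kappa-\lambda_i)e^{-\lambda_iT-g_iy}.
$$

The function $e^{g_1y}\chi'(y)$ is strictly decreasing. Hence $\chi$ is first strictly increasing and then strictly decreasing on $[0,T]$, with either part possibly empty.

Only $y\equiv0$ and $y_t\equiv t$ can be minimizers. Indeed, suppose $0<y_T<T$. If $\chi(y_T)\ge\chi(0)$, then $\chi>\chi(0)$ on $(0,y_T)$, and $y\equiv0$ is strictly better. If $\chi(y_T)<\chi(0)$, then

$$
\int_0^T\chi(y_t)\,dt\ge\int_0^T\chi(y_t)\dot y_t\,dt+\chi(y_T)\int_0^T(1-\dot y_t)\,dt>\int_0^T\chi(t)\,dt .
$$

Choose a compact interval $\mathcal P\subset\Delta^\circ$ such that $\chi$ is strictly increasing on $[0,T]$ at one endpoint and strictly decreasing at the other. At the first endpoint the only minimizer is $y\equiv0$, and at the second it is $y_t\equiv t$.

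*Small positive $\eta$.* The paths $y$ form a compact set in the uniform norm. By uniform convergence, every optimal plan with prior in $\mathcal P$ has its path within $o(1)$ of one of the two minimizers. At the endpoints of $\mathcal P$, it is near the respective one.

Let $\mathcal P_0$ be the set of priors in $\mathcal P$ having an optimal plan with $y_T\le T/3$. Define $\mathcal P_1$ in the same way with $y_T\ge2T/3$. For small $\eta$, these sets are nonempty and cover $\mathcal P$. They are closed, by the compactness and upper semicontinuity in the proof of Proposition 3.2.1. Since $\mathcal P$ is connected, they contain a common prior $\pi$.

Complete the two plans at $\pi$ to optimal strategies, as in Proposition 3.2.1. The payoff vector of each is at most $\mathcal J(y)+o(1)$ componentwise, and its $\pi$-average is $\langle\pi,\mathcal J(y)\rangle+o(1)$. As $\mathcal P$ is compact in $\Delta^\circ$, the payoff vector equals $\mathcal J(y)+o(1)$.

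Since $\kappa\ne\lambda_1$, the function $\mathcal J_1$ takes different values at the two minimizers. For small $\eta$ we thus obtain two distinct elements of $\partial v(0,1,\pi)$. By homogeneity, $\Theta(0,1,\cdot)$ is not differentiable at $\pi$. ∎

## References

[AS08] M. Avellaneda and S. Stoikov, *High-frequency trading in a limit order book*, Quant. Finance 8 (2008).

[BC24] N. Baradel and Q. Cormier, *Optimal control under unknown intensity with Bayesian learning*, arXiv:2411.04917.

[BL14] E. Bayraktar and M. Ludkovski, *Liquidation in limit order books with controlled intensity*, Math. Finance 24 (2014).

[BL18] N. Bäuerle and D. Lange, *Optimal control of partially observable piecewise deterministic Markov processes*, SIAM J. Control Optim. 56 (2018).

[BS78] D. P. Bertsekas and S. E. Shreve, *Stochastic Optimal Control: The Discrete Time Case*, Academic Press, 1978.

[CEFS20] K. Colaneri, Z. Eksi, R. Frey and M. Szölgyenyi, *Optimal liquidation under partial information with price impact*, Stochastic Process. Appl. 130 (2020).

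[CFS15] P. Cannarsa, H. Frankowska and T. Scarinci, *Second-order sensitivity relations and regularity of the value function for Mayer's problem in optimal control*, SIAM J. Control Optim. 53 (2015).

[CZ20] L. Campi and D. Zabaljauregui, *Optimal market making under partial information with general intensities*, Appl. Math. Finance 27 (2020); arXiv:1902.01157.

[Dav93] M. H. A. Davis, *Markov Models and Optimization*, Chapman & Hall, 1993.

[EG92] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

[FSS04] L. Forwick, M. Schäl and M. Schmitz, *Piecewise deterministic Markov control processes with feedback controls and unbounded costs*, Acta Appl. Math. 82 (2004).

[GLFT13] O. Guéant, C.-A. Lehalle and J. Fernandez-Tapia, *Dealing with the inventory risk: a solution to the market making problem*, Math. Financ. Econ. 7 (2013).

[Gué17] O. Guéant, *Optimal market making*, Appl. Math. Finance 24 (2017).

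[Kel64] H. J. Kelley, *A second variation test for singular extremals*, AIAA J. 2 (1964).

[KR99] G. Keller and S. Rady, *Optimal experimentation in a changing environment*, Rev. Econ. Stud. 66 (1999).

[MSU93] L. J. Mirman, L. Samuelson and A. Urbano, *Monopoly experimentation*, Internat. Econom. Rev. 34 (1993).

[PS90] E. L. Presman and I. M. Sonin, *Sequential Control with Incomplete Information*, Academic Press, 1990.

[SS73] R. D. Smallwood and E. J. Sondik, *The optimal control of partially observable Markov processes over a finite horizon*, Oper. Res. 21 (1973).
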